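# Fast and sample-optimal recovery of overlapping rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $d$-pixel image from noisy linear measurements when the image is a linear combination of $k$ axis-parallel rectangles. The rectangles may overlap, and their weights may cancel arbitrarily. On a square grid whose side is a power of two, we recover all such images stably from $O(k\log(ed/k))$ Gaussian measurements, which is optimal. The algorithm converges linearly. Each iteration uses two matrix-vector products and $O(d)$ further operations, and the estimate consists of $O(k\log(ed/k))$ rectangles. The same algorithm attains the minimax denoising rate for this class.

For boxes in a fixed dimension $D\ge3$, we use $O(\min\{k\log^{D-1}(ed/k),\ k\log d+k\log^{2D+1}(2k)\})$ measurements. This is optimal when $\log(2k)\le(\log d)^{1/(2D+1)}$.

## 1 Introduction

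In a linear inverse problem, we observe
$$y=X\theta^*+e,\tag{1}$$
where $X\in\mathbb R^{n\times d}$ is known, $\theta^*$ is structured, and $e$ is arbitrary noise. We want an estimate with $\|\hat\theta-\theta^*\|\le C\|e\|$, using few measurements and little time.

Hegde, Indyk, and Schmidt [12] reduced this task, for any union of subspaces, to two approximate projections, called head and tail. They also designed both projections for 2D histograms, which are images that are constant on each of $k$ disjoint rectangles. These projections did not yield a recovery guarantee. An iterative algorithm has to work with the difference of two histograms, and this difference can have $\Omega(k^2)$ pieces. Their histogram recovery result therefore depends on a conjecture about sums of histograms [12, Conjecture 1].

Closing the histogram model under addition leads to the images that are sparse in the dictionary of *all* rectangles. This larger class still has a restricted isometry with $O(k\log(ed/k))$ rows (see [12, Appendix D.2]). The difficulty is computational. The dictionary has coherence close to 1, and a combination of $k$ rectangles can be far smaller than its terms.

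We give a sample-optimal and fast algorithm for the whole dictionary. It covers histograms and sums of histograms, and it does not use the conjecture.

We never project onto the set of $k$-term combinations. Instead, we apply a Haar transform along one axis. This turns the image into a tree of piecewise constant sequences in which every jump of a child is also a jump of its parent. We keep only this nesting property. The resulting model is larger, but its sample complexity has the same order, and it is closed under addition.

The main technical step shows that, up to constants, the error of a piecewise constant fit is the total weight of the intervals missed by its breakpoints, for one fixed family of intervals. Projection onto the nested model then reduces to pruning trees and hitting intervals. Both take linear time.

### 1.1 Related work

Histograms with overlapping buckets appear in the sketching work of Thaper et al. [17]. For coherent dictionaries in general, known guarantees assume compressible analysis coefficients [5] or access to a near-optimal projection [8]. The table lists what earlier methods give for stable recovery of $k$ overlapping rectangles.

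| Method | Measurements | Remark |
|---|---|---|
| Exhaustive search | $O(k\log(ed/k))$ | time $d^{O(k)}$ |
| Gradient sparsity [18] | $O(k\sqrt d\log d)$ | pays for the perimeter |
| Refinement to a histogram [12] | $O(k^2\log d)$ | conditional |
| Sparsity in the tensor Haar basis | $O(k\log^3 d)$ | |
| Tree sparsity [1] in that basis | $O(k\log^2 d)$ | |
| **This paper** | $O(k\log(ed/k))$ | linear-time projections |

We know of no earlier polynomial-time algorithm with the optimal count. In denoising, optimal decision trees attain the rate $k\log d$ for disjoint rectangles in the plane [6]. Estimators that penalize mixed differences allow overlap [10, 15], but their adaptive bounds restrict the corner locations and do not reach the minimax rate.

We borrow several ideas:

- The alternation of head and tail steps is from [12], and a geometrically decreasing penalty is used in [18].
- Penalized tree pruning and its basic inequality are classical [9].
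- Our nested sets are the lists of a range tree, and we count them as in Chazelle's compressed encoding [7].
- Contrasts on overlapping intervals are a standard tool in change-point detection [2, 13].

## 2 Our contributions

Let $N=2^m\ge2$, $[N]=\{0,\dots,N-1\}$, and $d=N^D$, where the dimension $D\ge2$ is fixed. A *box* is a product of $D$ intervals. For $1\le k\le d$, let $\mathcal R_k\subseteq\mathbb R^d$ be the set of real linear combinations of at most $k$ indicators of boxes. Asymptotic notation may hide factors depending on $D$. Running times count arithmetic operations and comparisons.

**Theorem 1.** *Let $X$ have independent $\mathcal N(0,1/n)$ entries, where $n\ge C_D\,k\log^{D-1}(ed/k)$. With probability $1-e^{-\Omega(n)}$, the following holds for all $\theta^*\in\mathcal R_k$, all $e$, and all $T\ge1$. Given $X,y,k,T$, a deterministic algorithm returns $\hat\theta$ with*
$$\|\hat\theta-\theta^*\|\le C\big(\|e\|+2^{-T}\|y\|\big).\tag{2}$$
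*The algorithm uses $T$ multiplications with each of $X$ and $X^\top$, and $O(dT)$ further operations. Its output is a combination of $O(k\log^{D-1}(ed/k))$ boxes.*

Hence $O(\log(2+\|\theta^*\|/\|e\|))$ iterations give error $O(\|e\|)$. For $D=2$, the number of measurements is optimal for every $k$ (Proposition 13).

The proof uses only a subspace RIP, so it also applies to fast measurement matrices. For $k\le\sqrt d$, these give an iteration time of $\tilde O(d)$, multiplications included, with the same order of measurements (Section 7).

The case $X=I$ gives a denoising result.

**Theorem 2.** *Let $y=f+\sigma\xi$, where $f\in\mathbb R^d$ is arbitrary and $\xi$ is standard Gaussian. Given $y$, $k$ and $\sigma>0$, we can compute in time $O(d\log(2+\|y\|/\sigma))$ an estimate with*
$$\mathbb E\|\hat\theta-f\|^2=O\Big(\min_{\theta\in\mathcal R_k}\|f-\theta\|^2+\sigma^2k\log^{D-1}(ed/k)\Big).$$

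For $D=2$, this is the minimax rate over $\mathcal R_k$. Indeed, $\mathcal R_k$ contains all $k$-sparse vectors, whose minimax risk has order $\sigma^2k\log(ed/k)$ [3].

In higher dimensions, a second algorithm makes the excess over $k\log d$ independent of the resolution.

**Theorem 3.** *Let $X$ be Gaussian as in Theorem 1, with $n\ge C_D\,(k\log d+k\log^{2D+1}(2k))$. With probability $1-e^{-\Omega(n)}$, a deterministic algorithm achieves (2) for all $\theta^*\in\mathcal R_k$, $e$ and $T$, with $C$ depending on $D$. It uses $T$ multiplications with each of $X$ and $X^\top$, and $O(Td\log^Dd)$ further operations.*

Two questions remain open. We do not obtain an estimate with only $O(k)$ boxes. For $D\ge3$, we do not reach the optimal count for all $k$.

## 3 The nested model

For $x\in[N]$, let $u_x\in\mathbb R^N$ be the *step* $\mathbf 1_{[x,N)}$. For $S\subseteq[N]$, let $V_S=\operatorname{span}\{u_x:x\in S\}$, and let $P_S$ be the orthogonal projection onto $V_S$. The set $S$ cuts $[N]$ into cells. The projection $P_S$ sets the entries before $\min S$ to zero and averages over every other cell. In particular, $P_\emptyset=0$.

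**Definition 4 (Nested model).** *Let $\mathcal T$ be a rooted tree whose root has weight $L\ge1$ and whose other nodes have weight 1. The* height *of $\mathcal T$ is the largest total weight of a root-to-leaf path. For a family of sets $S=(S_v)_{v\in\mathcal T}$, let*
$$\operatorname{cost}(S)=\sum_v\operatorname{wt}(v)\,|S_v|.$$
*The family is* nested *if $S_v\subseteq S_{\operatorname{parent}(v)}$ for every non-root $v$. A nested family of subsets of $[N]$ defines the subspace*
$$U_S=\{(\theta_v)_{v\in\mathcal T}:\theta_v\in V_{S_v}\text{ for all }v\}$$
*of $\mathbb R^d$, where $d=N|\mathcal T|$. The model $\mathbb U_s$ consists of the subspaces $U_S$ with $\operatorname{cost}(S)\le s$, and $\mathcal M(\mathbb U_s)$ is their union.*

Since $U_S+U_{S'}=U_{S\cup S'}$, the sum of subspaces from $\mathbb U_s$ and $\mathbb U_{s'}$ belongs to $\mathbb U_{s+s'}$. Following [12], a matrix $X$ has the *$(\mathbb U,\delta)$-subspace RIP* if $\big|\|X\theta\|^2-\|\theta\|^2\big|\le\delta\|\theta\|^2$ on $\mathcal M(\mathbb U)$. We measure noise by
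$$\|w\|_{(s)}=\max_{U\in\mathbb U_s}\|P_Uw\|.$$

We first show that the nested model contains the sums of boxes.

**Lemma 5.** *Let $L=\lceil\ln(ed/k)\rceil$. There is a tree $\mathcal T$ with at most $2D$ children per node, and a number $s=\Theta(kL^{D-1})$ that is at least $kL$ and at least the height of $\mathcal T$, with the following properties.*

- *The Haar transform in the first $D-1$ coordinates maps $\mathcal R_k$ into $\mathcal M(\mathbb U_s)$.*
- *Every element of $\mathcal M(\mathbb U_{s'})$ is the transform of a combination of at most $2^{D-1}s'$ boxes.*

*Proof.* Arrange the orthonormal Haar basis of $\mathbb R^N$ in its usual tree, with the constant vector at the root and the coarsest wavelet as its only child. The nodes of $\mathcal T$ are the tensor products of $D-1$ basis vectors. To obtain the parent of a node, replace its last non-constant factor by the parent of that factor. The support of a node lies in the support of its parent. Each node has at most $2(D-1)$ children, and the height is at most $L+\log_2d$.

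Call $u_{p_1}\otimes\dots\otimes u_{p_D}$ the *orthant* with corner $p$. A box is a signed sum of at most $2^D$ orthants. So every $\theta\in\mathcal R_k$ is a combination of orthants with corners in a set $P$ of size at most $2^Dk$. A Haar vector is orthogonal to $u_x$ unless its support contains $x$. Hence row $v$ of the transform lies in $V_{S_v}$, where
$$S_v=\{p_D:\ p\in P,\ (p_1,\dots,p_{D-1})\in\operatorname{supp}v\}.$$
This family is nested.

Group the nodes by the depths of their factors. The supports in one group tile $[N]^{D-1}$. If they have volume $2^i$, then the sets $S_v$ in that group have total size at most $\min(2^Dk,\,d2^{-i})$. There are $O((i+1)^{D-2})$ such groups. Therefore
$$\operatorname{cost}(S)\le2^DkL+O\Big(\sum_{i\ge0}(i+1)^{D-2}\min(k,d2^{-i})\Big)=O(kL^{D-1}).$$
Since $kL\ge\ln(ed)$, a large enough multiple of $kL^{D-1}$ also exceeds the height.

For the second property, $U_S$ is spanned by at most $\operatorname{cost}(S)$ vectors $v\otimes u_x$, and each is a combination of at most $2^{D-1}$ boxes. □

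The transform is orthogonal and takes $O(d)$ time. Until Section 8, we identify a signal with its transform.

## 4 Local tests for piecewise constant vectors

This section concerns a single row $f\in\mathbb R^N$, which we extend by zero to the negative integers.

A *test* is a pair $t=(c,h)$, where the scale $h\le N$ is a power of two and $c\in[N]$ is a multiple of $h$. Its *window* is $[c-h,c+h)$. Let $\psi_t$ be the restriction to $[N]$ of
$$h^{-1/2}\big(\mathbf 1_{[c,c+h)}-\mathbf 1_{[c-h,c)}\big).$$
There are $2N-1$ tests, and prefix sums give all values $\langle f,\psi_t\rangle$ in time $O(N)$.

A position $x\in[N]$ *hits* $t$ if $|x-c|<h$. A set $S$ *misses* $t$ if none of its elements hits $t$. We use three simple properties:

- Each $\psi_t$ is a combination of at most three steps.
- Each position hits at most two tests of each scale.
- If $S$ misses $t$, then every $f\in V_S$ is constant on the window of $t$, so $\langle f,\psi_t\rangle=0$.

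Throughout, $\beta=144$. The first lemma shows that the missed tests control the approximation error.

**Lemma 6.** *For every $f\in\mathbb R^N$ and $S\subseteq[N]$,*
$$\|f-P_Sf\|^2\le\beta\sum_{t\text{ missed by }S}\langle f,\psi_t\rangle^2.$$

*Proof.* Cut $[-N,N)$ at the elements of $S$. A test is missed exactly when its window lies in one cell. Fix a cell $K$, and let $E$ be the sum of $\langle f,\psi_t\rangle^2$ over the windows contained in $K$.

Split $K$ into dyadic intervals whose lengths first strictly increase and then strictly decrease, where the two longest may be equal. Let $J_0$ be a longest one. In the leftmost cell, we take $J_0=[-N,0)$. Let $\mu_0$ be the mean of $f$ on $J_0$. Replacing $f$ by the corresponding $\mu_0$ on every cell produces an element of $V_S$. So it suffices to show that $\sum_{x\in K}(f(x)-\mu_0)^2\le\beta E$.

For an interval $J$ of the splitting, let $\operatorname{var}(J)$ be the sum of the squared deviations of $f$ from its mean on $J$. This equals the sum of the squared Haar wavelet coefficients inside $J$. Each Haar wavelet has the form $\pm\psi_t/\sqrt2$, so $\sum_J\operatorname{var}(J)\le E/2$.

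Let $J_1,J_2,\dots$ be the intervals to the right of $J_0$. Write $\mu_i$ for their means and $h_0\ge h_1>h_2>\cdots$ for the lengths. Let $\mu_i'$ be the mean of $f$ on the last $h_i$ points of $J_{i-1}$. These points and $J_i$ form the window of a test $t_i$, and
$$h_i(\mu_i-\mu_i')^2=\langle f,\psi_{t_i}\rangle^2,\qquad h_i(\mu_i'-\mu_{i-1})^2\le\operatorname{var}(J_{i-1}).$$
So the numbers $a_i=\sqrt{h_i}\,|\mu_i-\mu_{i-1}|$ satisfy $\sum_ia_i^2\le3E$. Moreover,
$$\sqrt{h_i}\,|\mu_i-\mu_0|\le\sum_{l=1}^i2^{-(i-l)/2}a_l.$$
Young's convolution inequality gives $\sum_ih_i(\mu_i-\mu_0)^2\le12\cdot3E$. The intervals to the left of $J_0$ obey the same bound. The total is at most $E/2+72E\le\beta E$. □

A single jump can affect about $\log N$ tests, and paying for all of them would lose a logarithm. We now select only $O(|S|)$ tests. The selection must be monotone in $S$, so that nested jump sets give nested sets of tests. Leverage scores have this property. For $\gamma>0$, let
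$$\Gamma_\gamma(S)=\{t:\|P_S\psi_t\|^2>\gamma\}.$$

**Lemma 7.**

(a) *For every $f\in\mathbb R^N$, we have $\sum_t\langle f,\psi_t\rangle^2\le\beta\|f\|^2$.*

(b) *The set $\Gamma_\gamma(S)$ increases with $S$, and $|\Gamma_\gamma(S)|\le\beta|S|/\gamma$.*

(c) *For every $f\in V_S$, we have $\sum_{t\notin\Gamma_\gamma(S)}\langle f,\psi_t\rangle^2\le\beta\sqrt{2\gamma}\,\|f\|^2$.*

*Proof.* Consider the Gram matrix
$$G_{tt'}=\langle P_S\psi_t,P_S\psi_{t'}\rangle=\langle P_S\psi_t,\psi_{t'}\rangle.$$
The projection $P_S$ maps a step to a combination of at most two steps. So $P_S\psi_t$ is a combination of at most six steps, and each row of $G$ has at most 12 nonzero entries per scale.

A test of scale $h$ has $\|\psi_t\|_\infty\le h^{-1/2}$ and $\|\psi_t\|_1\le2h^{1/2}$, and $P_S$ increases neither norm. For tests of scales $2^j$ and $2^{j'}$, Hölder's inequality therefore gives
$$|G_{tt'}|\le2\cdot2^{-|j-j'|/2}.\tag{3}$$
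Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, the absolute row sums of $G$ are at most $\beta$. Hence so is its spectral norm. The choice $S=[N]$ proves (a).

Monotonicity in (b) holds because $V_S$ increases with $S$. Summing (a) over an orthonormal basis of $V_S$ gives $\sum_t\|P_S\psi_t\|^2\le\beta|S|$, which implies the size bound.

For (c), restrict $G$ to the tests outside $\Gamma_\gamma(S)$. There $|G_{tt'}|\le\gamma$ by Cauchy–Schwarz. The geometric mean of this bound and (3) is $\sqrt{2\gamma}\,2^{-|j-j'|/4}$. Since $\sum_{i\in\mathbb Z}2^{-|i|/4}<12$, the restricted matrix has norm at most $\beta\sqrt{2\gamma}$. Finally, $\langle f,\psi_t\rangle=\langle f,P_S\psi_t\rangle$ for $f\in V_S$. □

Define $\gamma_0$ by $\beta^2\sqrt{2\gamma_0}=1/2$. The two lemmas combine as follows.

**Corollary 8.** *If $S\subseteq R\subseteq[N]$ and $f\in V_R$, then*
$$\|f-P_Sf\|^2\le2\beta\sum_{t\in\Gamma_{\gamma_0}(R),\ t\text{ missed by }S}\langle f,\psi_t\rangle^2.$$

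*Proof.* The vector $g=f-P_Sf$ lies in $V_R$ and has the same inner product as $f$ with every missed test. By Lemma 7(c), the tests outside $\Gamma_{\gamma_0}(R)$ contribute at most $\|g\|^2/2$ to the right-hand side of Lemma 6. Subtracting this term gives the claim. □

## 5 Approximation algorithms for the nested model

Both projections use one subroutine. Given numbers $z_{v,t}\ge0$ and a penalty $\lambda>0$, PRUNE$(z,\lambda)$ returns a nested family $A=(A_v)$ of sets of tests that maximizes
$$\sum_v\sum_{t\in A_v}z_{v,t}-\lambda\operatorname{cost}(A).\tag{4}$$
This problem separates over the tests, because nesting says that each set $\{v:t\in A_v\}$ is closed under taking parents. For each $t$, compute from the leaves upwards
$$\operatorname{gain}(v)=z_{v,t}-\lambda\operatorname{wt}(v)+\sum_{v'\text{ child of }v}\max(\operatorname{gain}(v'),0).$$
Keep a node if it and all its ancestors have positive gain. The total time is $O(d)$.

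### 5.1 Approximate tail projection

**Algorithm 1** Tail projection

```
1: function TAIL(b, λ)
2:    z[v,t] ← ⟨b_v, ψ_t⟩² for all nodes v and all tests t
3:    A ← PRUNE(z, λ)
4:    for each node v, from the root downwards do
5:       S_v ← an inclusion-minimal subset of S_parent(v) that hits
               every test in A_v  (at the root, a subset of [N])
6:    return S and the projection of b onto U_S
```

Line 5 is feasible because $A$ is nested. The family $A$ itself may be too large for our budget, but a single position hits all the tests caused by a single jump.

**Theorem 9.** *TAIL$(b,\lambda)$ runs in time $O(d)$. There is an absolute constant $C_1$ such that, for every nested family $S^*$ and every $\theta\in U_{S^*}$,*
$$\operatorname{cost}(S)\le2\operatorname{cost}(S^*)+\beta\|b-\theta\|^2/\lambda,\tag{5}$$
$$\|P_{U_S}b-\theta\|^2\le C_1\big(\|b-\theta\|^2+\lambda\operatorname{cost}(S^*)\big).\tag{6}$$

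*Proof.* Let $\xi=b-\theta$.

*Size.* Let $F_v$ be the set of tests in $A_v$ missed by $S_v^*$. The family $(A_v\setminus F_v)$ is nested because $A$ and $S^*$ are. For $t\in F_v$, we have $z_{v,t}=\langle\xi_v,\psi_t\rangle^2$. Comparing $A$ with $A\setminus F$ in (4) and applying Lemma 7(a) gives
$$\lambda\operatorname{cost}(F)\le\sum_v\sum_{t\in F_v}z_{v,t}\le\beta\|\xi\|^2.$$

Write $S_v=\{x_1<x_2<\cdots\}$. By minimality, each $x_i$ has a private test in $A_v$ that no other element of $S_v$ hits. The positions hitting this test form an interval that contains $x_i$ and neither of its neighbors. So any position hits at most two private tests. Hence $|S_v|\le2|S_v^*|+|F_v|$, and (5) follows.

*Error.* Let $\Gamma_v=\Gamma_{\gamma_0}(S_v\cup S_v^*)$. By Lemma 7(b) and (5), this family is nested and
$$\lambda\operatorname{cost}(\Gamma)\le(\beta/\gamma_0)\big(3\lambda\operatorname{cost}(S^*)+\beta\|\xi\|^2\big).\tag{7}$$
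Comparing $A$ with $A\cup\Gamma$ in (4) gives
$$\sum_v\sum_{t\in\Gamma_v\setminus A_v}z_{v,t}\le\lambda\operatorname{cost}(\Gamma).$$
A test missed by $S_v$ is not in $A_v$. Applying Corollary 8 to every row, and then Lemma 7(a), we obtain
$$\|\theta-P_{U_S}\theta\|^2\le2\beta\sum_v\sum_{t\in\Gamma_v\setminus A_v}\langle\theta_v,\psi_t\rangle^2\le4\beta\lambda\operatorname{cost}(\Gamma)+4\beta^2\|\xi\|^2.\tag{8}$$
Since $\|P_{U_S}b-\theta\|^2\le\|\xi\|^2+\|\theta-P_{U_S}\theta\|^2$, Equations (7) and (8) imply (6).

*Time.* In Line 5, scan the candidates from left to right, and drop a candidate whenever the remaining set still hits $A_v$. A candidate must stay exactly when the hitting interval of some test in $A_v$ lies strictly between its current neighbors. To check this in constant time, store for every position the smallest right endpoint among the hitting intervals that start after it. This table of suffix minima takes $O(N)$ time per row. □

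### 5.2 Approximate head projection

The tail projection needs an input that is close to the model in Euclidean norm. A gradient step only gives noise that is small on each subspace of the model. The head projection converts the second guarantee into the first.

Let $\phi_t$ be the orthonormal Haar basis of $\mathbb R^N$, indexed by tests. That is, $\phi_t=\psi_t/\sqrt2$ when $c/h$ is odd, and $\phi_t=\psi_t$ for $t=(0,N)$. We call these the *Haar tests*. For a family $A$ of sets of Haar tests, let $g_A$ be obtained from $g$ by keeping only the coefficients $\langle g_v,\phi_t\rangle$ with $t\in A_v$.

The function HEAD$(g,\lambda)$ runs PRUNE on $z_{v,t}=\langle g_v,\phi_t\rangle^2$ and returns $g_A$. It takes time $O(d)$.

**Theorem 10.** *Let $s$ be at least the height of $\mathcal T$. Let $g=r+w$, where $r\in U_R$ for a nested family $R$, and let $\lambda>0$ satisfy $\lambda\ge6\|w\|_{(9s)}^2/s$. Then for every $\gamma>0$,*
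$$\|\mathrm{HEAD}(g,\lambda)-r\|^2\le4\beta\sqrt{2\gamma}\,\|r\|^2+\lambda\big(3\beta\operatorname{cost}(R)/\gamma+s\big).$$

*Proof.* We first show that every nested family $F$ of Haar tests satisfies
$$\|w_F\|^2\le\big(1+\operatorname{cost}(F)/s\big)\|w\|_{(9s)}^2.\tag{9}$$
List the pairs $(v,t)$ with $t\in F_v$ by $t$, and for each $t$ in preorder. Cut the list into runs of weight between $s$ and $2s$, allowing the last run to be lighter. There are at most $1+\operatorname{cost}(F)/s$ runs.

Adding the ancestors of its first pair turns a run into a nested family of cost at most $3s$. Each Haar vector is a combination of at most three steps. So the vectors of a run lie in a common subspace from $\mathbb U_{9s}$, and (9) follows.

Now let $\Gamma_v$ be the set of Haar tests in $\Gamma_\gamma(R_v)$. By Lemma 7, the family $\Gamma$ is nested and
$$\operatorname{cost}(\Gamma)\le\beta\operatorname{cost}(R)/\gamma,\qquad\|r-r_\Gamma\|^2\le\beta\sqrt{2\gamma}\,\|r\|^2.\tag{10}$$
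The optimality of $A$ gives
$$\|g-g_A\|^2+\lambda\operatorname{cost}(A)\le\|g-r_\Gamma\|^2+\lambda\operatorname{cost}(\Gamma).$$
Put $a=\|r-g_A\|$, $a'=\|r-r_\Gamma\|$ and $W=\|w_{A\cup\Gamma}\|$. Expanding $g=r+w$ yields
$$
\begin{aligned}
a^2+\lambda\operatorname{cost}(A)&\le a'^2+\lambda\operatorname{cost}(\Gamma)+2\langle w,g_A-r_\Gamma\rangle\\
&\le a'^2+\lambda\operatorname{cost}(\Gamma)+2W(a+a')\\
&\le\tfrac12a^2+2a'^2+\lambda\operatorname{cost}(\Gamma)+3W^2.
\end{aligned}
$$
By (9) and the assumption on $\lambda$, we have $3W^2\le\frac\lambda2(s+\operatorname{cost}(A)+\operatorname{cost}(\Gamma))$. Hence $a^2\le4a'^2+3\lambda\operatorname{cost}(\Gamma)+\lambda s$, and (10) completes the proof. □

## 6 Recovery with approximate projections

Our projections take a penalty as input, and Theorem 10 differs from the head guarantee of [12]. We therefore prove convergence directly.

Fix positive absolute constants $\kappa,\gamma,\alpha,\delta$, in this order, so that
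$$2C_1\kappa^2\le\tfrac14,\qquad4\beta\sqrt{2\gamma}\le\tfrac{\kappa^2}2,\qquad\alpha\Big(\frac{441\beta}\gamma+1\Big)\le\tfrac{\kappa^2}2,\qquad24\delta^2\le\alpha\le1.\tag{11}$$

**Algorithm 2** Recovery

```
1: function RECOVER(y, X, s, T)            (return 0 if y = 0)
2:    θ⁰ ← 0
3:    for i = 0, ..., T−1 do
4:       τ_i ← 6‖y‖ / 2^i
5:       b ← θ^i + HEAD(Xᵀ(y − Xθ^i), α τ_i² / s)
6:       (S, θ') ← TAIL(b, κ² τ_i² / s)
7:       if cost(S) ≤ 146 s and ‖θ' − θ^i‖ ≤ 2τ_i
8:          then θ^(i+1) ← θ'  else θ^(i+1) ← θ^i
9:    return θ^T
```

The check in Line 7 removes the need to know the noise level.

**Theorem 11.** *Let $\mathcal T$ be any tree of height at most $s$. We assume:*

- *$y=X\theta^*+e$ with $\theta^*\in\mathcal M(\mathbb U_s)$.*
- *$X$ has the $(\mathbb U_{156s},\delta)$-subspace RIP.*

*Let $\nu=\|X^\top e\|_{(9s)}$, which is at most $2\|e\|$. Then RECOVER returns $\hat\theta\in\mathcal M(\mathbb U_{146s})$ with*
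$$\|\hat\theta-\theta^*\|\le C\big(\nu+2^{-T}\|y\|\big),$$
*where $C$ is an absolute constant. Each iteration uses two matrix-vector products and $O(d)$ further operations.*

*Proof.* The bound on $\nu$ follows from $\|XP_U\|\le\sqrt{1+\delta}$. Line 7 keeps all iterates in $\mathcal M(\mathbb U_{146s})$. Call an index $i\le T$ *good* if $\|\theta^i-\theta^*\|\le\tau_i=6\|y\|/2^i$.

We claim that if $i<T$ is good and $\nu\le\delta\tau_i$, then $i+1$ is good. The residual $r=\theta^*-\theta^i$ lies in $\mathcal M(\mathbb U_{147s})$. The input to HEAD is $r+w$, where
$$w=(X^\top X-I)r+X^\top e.$$
For $U\in\mathbb U_{9s}$, some $U'\in\mathbb U_{156s}$ contains both $U$ and $r$. The RIP says that $\|P_{U'}(X^\top X-I)P_{U'}\|\le\delta$. Hence
$$\|w\|_{(9s)}\le\delta\|r\|+\nu\le2\delta\tau_i.$$
By (11), Theorem 10 applies and gives $\|b-\theta^*\|\le\kappa\tau_i$. Theorem 9 then gives
$$\operatorname{cost}(S)\le(2+\beta)s=146s,\qquad\|\theta'-\theta^*\|^2\le2C_1\kappa^2\tau_i^2\le\tau_i^2/4.$$
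So $\theta'$ passes the check in Line 7, which proves the claim.

Suppose that 0 is good. Let $j$ be the first index with $\nu>\delta\tau_j$ or $j=T$. Then $j$ is good, and the later steps have total length at most $4\tau_j$. Thus
$$\|\hat\theta-\theta^*\|\le5\tau_j\le5\max(\nu/\delta,\ \tau_T).$$

If 0 is not good, then $\|\theta^*\|>6\|y\|$. The RIP gives
$$(1-\delta)\|\theta^*\|^2\le\langle X\theta^*,y\rangle-\langle\theta^*,X^\top e\rangle\le\big(\sqrt{1+\delta}\,\|y\|+\nu\big)\|\theta^*\|.$$
So $\|\theta^*\|\le3\|y\|+2\nu$, and hence $\|\theta^*\|\le4\nu$. Also $\|\hat\theta\|\le4\tau_0\le4\|\theta^*\|$. The error is therefore at most $20\nu$. □

## 7 Sample complexity

We now take $\mathcal T$, $L$ and $s$ from Lemma 5. The next lemma shows that nesting makes the jump positions cheap to describe.

**Lemma 12.** *For every constant $c\ge1$, the model $\mathbb U_{cs}$ consists of $e^{O(s)}$ subspaces, each of dimension at most $cs$.*

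*Proof.* The dimension bound is immediate. The root set has at most $q=cs/L\ge k$ elements. If $q\le N$, there are at most $(eN/q)^q\le e^{Lq}=e^{cs}$ choices for it. Otherwise there are at most $2^N\le2^{cs}$ choices.

Given the root set, traverse the tree from the top. For each $x\in S_v$, record which children of $v$ keep $x$. This determines the family and takes at most $2Dcs$ bits. □

*Proof of Theorem 1.* We use the standard net argument for unions of subspaces [4]. Take a $1/4$-net of the unit sphere of each subspace in $\mathbb U_{156s}$. By Lemma 12, these nets contain $e^{O(s)}$ vectors in total. The subspace RIP holds if $X$ preserves their squared norms to within $\delta/2$.

A Gaussian matrix fails on a fixed vector with probability at most $2e^{-\Omega(\delta^2n)}$. So the RIP holds with probability $1-e^{-\Omega(n)}$ once $n$ is a large enough multiple of $s$. Now apply Theorem 11 and Lemma 5. □

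**Fast matrices.** By Krahmer and Ward [14], a rescaled random sample of $O(s\log^4d)$ Hadamard rows with random column signs preserves the squared norms of $e^{O(s)}$ fixed vectors to any fixed accuracy, with probability at least $0.99$. Composing it with a Gaussian matrix reduces the number of rows to $O(s)$. The product has the required RIP with probability at least $0.9$. It and its transpose can be applied in time $O(d\log d+s^2\log^4d)$, which is $\tilde O(d)$ for $k\le\sqrt d$.

*Proof of Theorem 2.* Let $\theta^*\in\mathcal R_k$ be closest to $f$. Apply Theorem 11 with $X=I$, $e=f-\theta^*+\sigma\xi$ and $T=\lceil\log_2(2+\|y\|/\sigma)\rceil$. Then $2^{-T}\|y\|\le\sigma$ and
$$\nu\le\|f-\theta^*\|+\sigma\|\xi\|_{(9s)}.$$
For each subspace $U$, we have $\mathbb E\exp(\|P_U\xi\|^2/4)=2^{\dim U/2}$. Jensen's inequality and Lemma 12 then give $\mathbb E\|\xi\|_{(9s)}^2=O(s)$. □

The matching lower bound is the usual volume argument for sparse vectors. Its normalization holds for the matrices in Theorem 1.

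**Proposition 13.** *Suppose that $\|X\theta\|\le2\|\theta\|$ for all $k$-sparse $\theta$. If some decoder achieves $\|\hat\theta-\theta^*\|\le C\|e\|$ for all $\theta^*\in\mathcal R_k$ and all $e$, then $n=\Omega\big(k\log(ed/k)/\log(2+C)\big)$.*

*Proof.* There are $\exp(\Omega(k\log(ed/k)))$ unit $k$-sparse vectors at pairwise distance at least $1/2$, and they all lie in $\mathcal R_k$. Let $\theta,\theta'$ be two of them. The decoder maps $X\theta$ to $\theta$. Viewing $X\theta$ as a noisy observation of $\theta'$ shows that $\|X\theta-X\theta'\|\ge1/(2C)$. A ball of radius 2 in $\mathbb R^n$ contains at most $(1+8C)^n$ points with this separation. □

## 8 Higher dimensions

We now prove Theorem 3. We keep the loop of Algorithm 2 and replace its two projections. Let $\ell=\log_2(2k)$ and $k'=2^Dk$, so that $\theta^*$ is a combination of at most $k'$ orthants.

A *grid of width $q$* is a product $G=G_1\times\dots\times G_D$ with $0\in G_i\subseteq[N]$ and $|G_i|\le q$. Recursively splitting the cells of $G_i$ into two consecutive groups of nearly equal number gives an orthonormal unbalanced Haar basis of $V_{G_i}$ [11]. We call the tensor product of these bases the *basis of $G$*.

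Each vector of this basis is a combination of at most $3^D$ orthants with corners in $G$. Conversely, a step meets at most one wavelet per level. So an orthant with corner in $G$ has $O(\log^D(2q))$ nonzero coefficients in the basis of $G$.

**Lemma 14.** *If $r$ is a combination of $K$ orthants, then its $M$ largest coefficients in the standard tensor Haar basis contain all but an $O(K\log^D(2K)/M)$ fraction of $\|r\|^2$.*

*Proof.* Consider the unit-norm indicator of an interval of length $h$. It has at most two nonzero wavelet coefficients at each support length $h'$, each of size at most $\min(h/h',h'/h)^{1/2}$. So its Haar coefficients have $\ell_1$ norm $O(1)$. The same then holds for unbalanced Haar vectors and for their tensor products.

Expand $r$ in the basis of the grid generated by its corners. The expansion has $O(K\log^D(2K))$ terms. By Cauchy–Schwarz, the vector $a$ of standard Haar coefficients satisfies $\|a\|_1^2=O(K\log^D(2K))\|r\|^2$. The energy outside its $M$ largest entries is at most $\|a\|_1^2/M$. □

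*Proof of Theorem 3.* Each iterate is a combination of at most $K=O(k\ell^D)$ orthants whose corners form a known set $Q$ in a grid of width $149k$. Suppose that the current residual $r$ has $\|r\|\le\tau$, and that $\|e\|\le\delta\tau$. We show how to halve the error bound. The constants $\kappa,\alpha,\delta$ are chosen anew and depend on $D$.

*Tail step.* Suppose that $\|b-\theta^*\|\le\kappa\tau$. Fix an axis $i$. All fibers of $\theta^*$ along this axis lie in a common space $V_{S^*}$ with $|S^*|\le2k$. Let $z_t$ be the sum of $\langle f,\psi_t\rangle^2$ over the corresponding fibers $f$ of $b$. Let $G_i$ consist of 0 and a minimal set hitting all tests with $z_t>\lambda=\kappa^2\tau^2/k$. Let $\Pi_i$ project each fiber onto $V_{G_i}$.

This is Algorithm 1 on a single node of weight 1, with all squared inner products summed over the fibers. Summing Lemma 7(a) and Corollary 8 in the same way, the proofs of (5), (7) and (8) give
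$$|G_i|\le149k,\qquad\|\theta^*-\Pi_i\theta^*\|=O(\kappa\tau).$$

Let $\Pi=\Pi_1\cdots\Pi_D$, so that $\|\theta^*-\Pi\theta^*\|=O(\kappa\tau)$. The vector $\Pi\theta^*$ is a combination of at most $4^Dk$ orthants with corners in $G$. It therefore has at most $K_0=O(k\ell^D)$ nonzero coefficients in the basis of $G$.

Let $\theta'$ keep the $K_0$ largest coefficients of $\Pi b$ in this basis. Then $\|\theta'-\Pi b\|\le\|\Pi\theta^*-\Pi b\|\le\kappa\tau$, so $\|\theta'-\theta^*\|=O(\kappa\tau)$. We set $K=3^DK_0$ and fix $\kappa$ so that this error is at most $\tau/2$. The step takes $O(d)$ time.

*The model.* By Lemma 14, we can fix an integer $M=O(k\ell^{2D})$ such that the set $\Gamma$ of the (at most) $M$ largest nonzero Haar coefficients of $r$ always satisfies
$$\|r-r_\Gamma\|^2\le\kappa^2\tau^2/2.$$
Consider the subspaces spanned by at most $K+k'$ orthants with corners in a grid of width $149k+2k'$, together with at most $M$ standard Haar functions whose supports meet that grid. Such a Haar function is determined by a grid point and $D$ depths. So both the dimension of these subspaces and the logarithm of their number are
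$$O\big(k\log d+k\ell^{2D}(\ell+\log\log d)\big)=O\big(k\log d+k\ell^{2D+1}\big).$$
For the equality, note that if $\ell<\log\log d$, then $\ell^{2D}\log\log d=O(\log d)$. As in Section 7, $X$ has the subspace RIP with constant $\delta$ for this model, with the stated probability.

Write $g=X^\top(Xr+e)=r+w$ for the gradient. Call a set $F$ of Haar functions *small* if $|F|\le M$ and there are at most $k'$ points that, together with $Q$, meet every support in $F$. A small set and $r$ lie in a common subspace of the model. Hence
$$\|w_F\|\le\delta\|r\|+2\|e\|\le\omega:=3\delta\tau.$$
The set $\Gamma$ is small, because a Haar coefficient of $r$ vanishes unless its support contains a corner of $r$.

*Head step.* Let $\lambda=\alpha\tau^2/M$. Call a Haar function $\phi$ *heavy* if its *excess* $\langle g,\phi\rangle^2-\lambda$ is positive. Initialize $A$ with the heavy functions whose supports meet $Q$.

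Then scan the points $p\in[N]^D$. Consider the heavy functions outside $A$ whose supports contain $p$. If their total excess is above $\alpha\tau^2/k'$, select $p$ and add them to $A$. Finally, let $b$ be the current iterate plus $g_A$. The step takes $O(d\log^Dd)$ time.

Let $P$ be the set of selected points, and put $x=|A|/M+|P|/k'$. By construction, $\|g_A\|^2\ge\alpha\tau^2x$. List $A$ in order of insertion, and cut the list after every $M$-th function and after every $k'$-th selected point. This splits $A$ into at most $1+x$ small sets, so
$$\alpha\tau^2x\le2\tau^2+2(1+x)\omega^2.$$
For $\alpha\le1$ and $4\omega^2\le\alpha\tau^2$, we obtain $1+x\le6/\alpha$. Hence $\|w_A\|^2\le6\omega^2/\alpha$.

The support of every heavy function in $\Gamma\setminus A$ contains a corner of $\theta^*$ that was not selected. There are at most $k'$ such corners, so these functions have total excess at most $\alpha\tau^2$. Thus $\|g_{\Gamma\setminus A}\|^2\le\lambda M+\alpha\tau^2=2\alpha\tau^2$. It follows that
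$$
\begin{aligned}
\|r-g_A\|^2&\le\|w_A\|^2+\|r_{\Gamma\setminus A}\|^2+\|r-r_\Gamma\|^2\\
&\le6\omega^2/\alpha+4\alpha\tau^2+2\omega^2+\kappa^2\tau^2/2.
\end{aligned}
$$
Choosing first $\alpha$ and then $\delta$ small enough makes this at most $\kappa^2\tau^2$. Hence $\|b-\theta^*\|\le\kappa\tau$, as the tail step requires.

*Conclusion.* In Line 7 of Algorithm 2, replace the cost check by the check that $G$ has width at most $149k$. We have shown that a good index $i$ with $\|e\|\le\delta\tau_i$ is followed by a good index. The last two paragraphs of the proof of Theorem 11, with $\nu=2\|e\|$, now give (2). □
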